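\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp almost sure rates for stochastic higher-order majorization-minimization algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic higher-order majorization-minimization (SHOM) minimizes an average of $N$ functions by storing an upper model of order $p$ for each of them and renewing $\tau$ randomly chosen models per iteration. For nonconvex objectives with Kurdyka-Lojasiewicz (KL) parameter $q$, the known rates lead only to a neighborhood of the limit value, and they become linear at $q=p+1$. We prove almost sure rates to the limit value itself, together with matching lower bounds. For general surrogates, linear convergence begins at $q=2$ for every $p$. For strict surrogates, such as regularized Taylor and proximal models, it begins at $q=(p+1)/p$, and the iterates converge. Above this threshold the full batch method is superlinear. We show that this fails for every $\tau<N$, and that the worst-case linear factor of the iterates is exactly $(1-\tau/N)^{1/(p+1)}$. At a strict local minimizer, superlinear convergence holds for every batch size, with sharp order $p(q-1)$ per coupon collector period. In particular, SHOM converges superlinearly with probability one, from any starting point, on uniformly convex problems of degree less than $p+1$.
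\end{abstract}

\section{Introduction}
Many problems in learning and signal processing ask for the minimum of an average of $N$ functions, which may be nonconvex and may contain nonsmooth terms. When $N$ is large, it is natural to keep a model of every function in memory and to renew only a few models at a time. With first-order upper models this gives the MISO algorithm of Mairal \cite{Mai}, and with cubic models it gives the stochastic cubic Newton method of Kovalev, Mishchenko and Richt\'arik \cite{KMR}. The SHOM algorithm of Lupu and Necoara \cite{LN} contains both, and allows upper models of any order $p$ and minibatches of any size $\tau$. In this paper we determine how much of the speed of deterministic higher-order methods survives when most of the stored models are out of date.

\medskip
\noindent\textbf{Related work}. Rates for nonconvex problems are usually derived from the Kurdyka-Lojasiewicz (KL) inequality $f(x)-f_*\le\sigma\dist(0,\partial f(x))^q$, see \cite{AB,BDL}. Deterministic higher-order methods were studied under this condition in \cite{NL,QP,ZWL}. In particular, Qian and Pan \cite{QP} show that methods of order $p$ with sufficient decrease converge sublinearly, linearly or superlinearly according as $q$ is below, at or above $(p+1)/p$. The minimizers need not be isolated for this, see also \cite{RB,YZS}. On uniformly convex functions of degree $\nu$, tensor methods have local order $p/(\nu-1)$ \cite{DN}.

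\medskip
\noindent Less is known for randomized methods with memory. Latafat, Themelis and Patrinos \cite{LTP} obtain KL rates for MISO under essentially cyclic sampling, and subsequential convergence under random sampling. A stochastic KL framework for smooth objectives is developed in \cite{FRC}. Yang \cite{Yang} proves almost sure finite length for randomized first-order block methods, by applying the KL inequality along each path and transferring summability with a conditional Borel-Cantelli lemma. Our proofs separate the pathwise and the probabilistic arguments in the same way. The incremental Newton method of \cite{RK} is locally superlinear under cyclic sampling, whereas for random sampling with $\tau<N$ the local rates in \cite{KMR,LN} are linear. The oracle complexity of finding approximate stationary points, which is a different question, is treated in \cite{Wu}.

The result closest to ours is \cite[Theorem 4.4]{LN}. Assuming $0\le f(x_k)-f_*\le\Delta$, it bounds the expected gap of SHOM by a residual $\Delta\sqrt\delta$, where $\delta$ is a failure probability, plus a term that decays linearly if $q=p+1$ and like $k^{-q/(p+1-q)}$ if $q<p+1$. We know of no sharper KL rates for SHOM with $p\ge2$.

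\medskip
\noindent\textbf{Contributions}. Let $\rho=\tau/N$. We call a surrogate \emph{strict} if it exceeds the function by a fixed multiple of $\|y-x\|^{p+1}$. This holds for proximal models, and for regularized Taylor models whose parameter is larger than the Lipschitz constant.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & threshold $q_0$ & $q<q_0$ & $q=q_0$ & $q>q_0$\\
\hline
\cite{LN}, up to a residual & $p+1$ & $k^{-q/(p+1-q)}$ & linear & not stated\\
\hline
here, general surrogates & $2$ & $(\rho k)^{-q/(2-q)}$ & linear & $(1-\rho)^{qk/2}$\\
\hline
here, strict surrogates & $(p+1)/p$ & $(\rho k)^{-pq/(p+1-pq)}$ & linear & $(1-\rho)^{pqk/(p+1)}$\\
\hline
\end{tabular}
\caption{Upper bounds on $f(x_k)-f_*$ for $\tau<N$. Factors $e^{o(k)}$ are omitted in the last column.}
\label{tab}
\end{table}

\begin{enumerate}
\item Our main result, Theorem \ref{th:main}, gives the almost sure rates in Table \ref{tab}. There is no residual, the limit value may be random, and we do not assume $f(x_k)\ge f_*$. The second row needs no hypothesis beyond those of \cite{LN}. For strict surrogates we also prove that the iterates converge, with explicit rates.
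\item The thresholds, the sublinear exponents and the factors in the last column cannot be improved (Section \ref{sec:lower}). Thus, in contrast with the deterministic case, no KL parameter guarantees superlinear convergence when $\tau<N$.
\item If the limit is a strict local minimizer and $p(q-1)>1$, then SHOM is almost surely superlinear for every batch size and all surrogates. Its worst-case R-order is exactly $(p(q-1))^{1/\bar T}$, where $\bar T$ is the expected time needed to draw every index (Theorem \ref{th:super}). On uniformly convex problems this holds from any starting point (Theorem \ref{th:uc}), which improves the local linear rates of \cite[Theorem 2]{KMR} and \cite[Theorems 5.5 and 5.8]{LN}.
\end{enumerate}
For instance, take cubic models and $q=2$. The rate of \cite{LN} is $k^{-2}$ up to a residual. We obtain the linear factor $(1-\rho)^{4/3}$, whatever the conditioning, and R-order $2^{1/\bar T}$ at a strict local minimizer.

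\medskip
\noindent\textbf{Content}. Section 2 fixes the notation and Section 3 recalls the algorithm. Sections 4 and 5 treat nonconvex and convex problems, respectively. Section 6 contains the lower bounds.

\section{Notations and generalities}
We work in $E=\R^n$ with the standard Euclidean norm; any other Euclidean norm reduces to this one by a change of basis. For a lower semicontinuous $f:E\to\R\cup\{+\infty\}$ we write $\partial f$ for the limiting subdifferential and $S_f(x)=\dist(0,\partial f(x))$. We use three rules from \cite[8.8, 10.1, 10.10]{RW}: $0\in\partial f(x)$ at a local minimizer; $\partial(f+h)=\partial f+\nabla h$ if $h$ is $C^1$; and $\partial(f+h)\subseteq\partial f+\partial h$ if $h$ is Lipschitz.

Let $h\in C^p(E)$ have an $L$-Lipschitz $p$th derivative, and suppose that its derivatives of orders $0,\dots,p$ vanish at $x$. Taylor's formula gives (see \cite{Nes}):
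\begin{equation}\label{eq:taylor}
\|\nabla h(y)\|\le\frac{L}{p!}\|y-x\|^p,\qquad\text{and, if } p\ge2,\quad\|\nabla^2h(y)\|\le\frac{L}{(p-1)!}\|y-x\|^{p-1}.
\end{equation}
The $p$th derivative of $\|\cdot\|^{p+1}$ is Lipschitz with constant $(p+1)!$ \cite[Theorem 7.1]{RN}. A convex function $f$ is \emph{uniformly convex} of degree $\nu\ge2$ if, for some $\sigma_\nu>0$,
\begin{equation}\label{eq:uc}
f(y)\ge f(x)+\langle v,y-x\rangle+\frac{\sigma_\nu}{\nu}\|y-x\|^\nu\qquad\forall x,y\in E,\ v\in\partial f(x).
\end{equation}
The \emph{linear factor} of a real sequence is $\cR(a_k)=\limsup_k|a_k|^{1/k}$. In almost sure statements, the constants hidden in $\cO(\cdot)$ may depend on the outcome.

We will use a standard estimate, see e.g.\ \cite{AB}. Let $\theta\in(0,1)$, $\beta=\theta/(1-\theta)$, $A>0$ and $t_i\ge0$. If a nonnegative sequence satisfies $d_{i+1}\le d_i-t_i(d_i/A)^{1/\theta}$ for $i\ge k_0$, then
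\begin{equation}\label{eq:rec}
d_{k+1}\le\beta^\beta A^{1/(1-\theta)}\Big(\sum_{i=k_0}^kt_i\Big)^{-\beta}\qquad\forall k\ge k_0.
\end{equation}
Indeed, if $d_{k+1}>0$, convexity gives $d_{i+1}^{-1/\beta}-d_i^{-1/\beta}\ge\beta^{-1}d_i^{-1/\theta}(d_i-d_{i+1})\ge t_i/(\beta A^{1/\theta})$, and it remains to sum over $i$.

Part (i) of the next lemma is a form of L\'evy's conditional Borel-Cantelli lemma, compare \cite[Lemma 5]{Yang}. Part (ii) is the quantitative form needed for rates.

\begin{lemma}\label{lm:transfer}
Let $(\cF_k)_{k\ge1}$ be a filtration. Let $a_k\in[0,\infty)$ be $\cF_k$-measurable, and let $\zeta_k\in[0,1]$ be $\cF_{k+1}$-measurable with $\E[\zeta_k\mid\cF_k]\ge c>0$. Then, almost surely:
\begin{enumerate}
\item[(i)] if $\sum_ka_k\zeta_k<\infty$, then $\sum_ka_k<\infty$;
\item[(ii)] if $\sup_ka_k<\infty$, then $\sum_{i\le k}a_i=\cO\big(1+\sum_{i\le k}a_i\zeta_i\big)$.
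\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_k'=\min(a_k,1)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E[e^{-a_k'\zeta_k}\mid\cF_k]\le e^{-ca_k'/2}$. Hence $\exp\big(\sum_{i\le k}(ca_i'/2-a_i'\zeta_i)\big)$ is a nonnegative supermartingale, and so it is almost surely bounded. This means that $\sum_{i\le k}a_i'\le C+\frac2c\sum_{i\le k}a_i\zeta_i$ for all $k$, with a finite random $C$. Both claims follow.
\end{proof}

\section{Stochastic higher-order majorization-minimization algorithms}
Our problem is
\begin{equation}\label{eq:pb}
f^*=\inf_{x\in E}f(x),\qquad f(x)=\frac1N\sum_{j=1}^Nf_j(x),
\end{equation}
where the $f_j:E\to\R\cup\{+\infty\}$ are lower semicontinuous and $f^*$ is finite. Constraints can be included through indicator functions. For real-valued $f_j$, conditions (i)--(iii) below are those of \cite[Definition 3.1]{LN} over the whole space, which is the setting of the KL analysis in that paper.

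\begin{definition}\label{def}
Let $p\ge1$ be an integer. The functions $g_j(y;x)=f_j(y)+h_j(y;x)$ are \emph{surrogates of order $p$} if there is $L>0$ such that, for all $j$ and all $x\in\dom f$, the error $h_j(\cdot;x)\in C^p(E)$ has the following properties:
\begin{enumerate}
\item[(i)] it is nonnegative on $E$;
\item[(ii)] its $p$th derivative is $L$-Lipschitz;
\item[(iii)] its derivatives of orders $0,\dots,p$ vanish at $x$.
\end{enumerate}
The surrogates are \emph{strict} if, in addition, $h_j(y;x)\ge\frac{\mu}{(p+1)!}\|y-x\|^{p+1}$ for all $j,x,y$ and some $\mu>0$.
\end{definition}

\begin{example}
(\emph{Taylor models}). Let $f_j=\phi_j+\psi$, where $\phi_j$ has an $L_\phi$-Lipschitz $p$th derivative and Taylor polynomial $T_p^{\phi_j}$. For $M>L_\phi$, the functions
\[
g_j(y;x)=T_p^{\phi_j}(y;x)+\frac{M}{(p+1)!}\|y-x\|^{p+1}+\psi(y)
\]
are strict surrogates, with $L=M+L_\phi$ and $\mu=M-L_\phi$. \qed
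\end{example}

\begin{example}
(\emph{Proximal models}). For arbitrary $f_j$ and $M>0$, the errors $h_j(y;x)=\frac{M}{(p+1)!}\|y-x\|^{p+1}$ define strict surrogates with $L=\mu=M$. Adding this term to any surrogate makes it strict. \qed
\end{example}

For a list of points $\hat x=(x^1,\dots,x^N)$, which we call \emph{anchors}, put
\[
h(y;\hat x)=\frac1N\sum_{j=1}^Nh_j(y;x^j),\qquad g(y;\hat x)=f(y)+h(y;\hat x).
\]
The algorithm of \cite{LN} reads as follows.

\begin{center}
\fbox{\parbox{13.5cm}{
\centerline{\textbf{SHOM algorithm}}
\smallskip
Fix $\tau\in\{1,\dots,N\}$ and $x_0\in\dom f$, and let $\hat x_0=(x_0,\dots,x_0)$. For $k\ge0$:
\begin{enumerate}
\item If $k\ge1$, draw a set $S_k$ of $\tau$ indices, uniformly and independently of the past. Put $x_k^j=x_k$ for $j\in S_k$ and $x_k^j=x_{k-1}^j$ otherwise.
\item Find $x_{k+1}$ such that
\begin{equation}\label{eq:step}
0\in\partial g(x_{k+1};\hat x_k),\qquad g(x_{k+1};\hat x_k)\le g(x_k;\hat x_k).
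\end{equation}
\end{enumerate}}}
\end{center}

We assume that points satisfying \eqref{eq:step} exist, and that $x_{k+1}$ is selected among them by some rule depending on $S_1,\dots,S_k$. Then $x_k$ and $\hat x_{k-1}$ are measurable with respect to $\cF_k=\sigma(S_1,\dots,S_{k-1})$. We write $\E_k=\E[\,\cdot\mid\cF_k]$ and $\rho=\tau/N$.

\section{Nonconvex convergence analysis}
We begin by bounding the gradient of the error by a power of its value. The auxiliary sequence used in \cite{LN} yields the power $1/(p+1)$. The next lemma gives $1/2$ in general, by a local form of Glaeser's inequality \cite{Gla}, and $p/(p+1)$ for strict surrogates.

\begin{lemma}\label{lm:grad}
The inequality $\|\nabla h_j(y;x)\|\le\kappa\,h_j(y;x)^\gamma$ holds in each of the following cases.
\begin{itemize}
\item \emph{General case:} the surrogates are arbitrary, $\|y-x\|\le R$, and
\[
\gamma=\frac12,\qquad\kappa=\Big(\frac{2L(2R)^{p-1}}{(p-1)!}\Big)^{1/2}.
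\]
\item \emph{Strict case:} the surrogates are strict, and
\[
\gamma=\frac p{p+1},\qquad\kappa=\frac L{p!}\Big(\frac{(p+1)!}{\mu}\Big)^{p/(p+1)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The strict case is immediate from \eqref{eq:taylor}. In the general case let $\Lambda=\kappa^2/2$ and $v=\nabla h_j(y;x)$. The gradient of $h_j(\cdot;x)$ is $\Lambda$-Lipschitz on the ball of radius $2R$ around $x$, by definition if $p=1$ and by \eqref{eq:taylor} if $p\ge2$. It vanishes at $x$, so $\|v\|\le\Lambda R$ and $y-v/\Lambda$ lies in this ball. Therefore $0\le h_j(y-v/\Lambda;x)\le h_j(y;x)-\|v\|^2/(2\Lambda)$.
\end{proof}

From now on $(\gamma,\kappa)$ denotes either of these pairs. In the general case, $R>0$ is a bound on the diameter of the trajectory. For $k\ge1$ define
\[
G_k=g(x_k;\hat x_{k-1}),\qquad H_k=G_k-f(x_k),\qquad\xi_k=\frac1{NH_k}\sum_{j\in S_k}h_j(x_k;x_{k-1}^j),
\]
with $\xi_k=\rho$ if $H_k=0$. Thus $\xi_k\in[0,1]$ is the fraction of the current model error that is removed by the $k$th minibatch. The variables $G_k$ and $H_k$ are $\cF_k$-measurable, and $\E_k[\xi_k]=\rho$. The descent of $G_k$ in the next lemma goes back to \cite{Mai}.

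\begin{lemma}\label{lm:descent}
For all $k\ge1$,
\begin{equation}\label{eq:descent}
G_{k+1}\le G_k-\xi_kH_k,\qquad f^*\le f(x_k)\le G_k\le f(x_0).
\end{equation}
Moreover, with the last inequality requiring a bounded trajectory in the general case,
\begin{equation}\label{eq:slope}
S_f(x_k)\le\|\nabla h(x_k;\hat x_{k-1})\|\le\kappa H_k^\gamma.
\end{equation}
In the strict case,
\begin{equation}\label{eq:length}
\|x_k-x_{k-1}\|^{p+1}\le\frac{(p+1)!}{\mu\rho}H_k.
\end{equation}
Finally, almost surely, $\frac1k\sum_{i\le k}\xi_i\to\rho$, $H_k\to0$, and the sequences $f(x_k)$ and $G_k$ have a common finite limit $f_*$.
\end{lemma}

\begin{proof}
Renewing the anchors in $S_k$ sets their errors at $x_k$ to zero. Hence
\begin{equation}\label{eq:refresh}
g(x_k;\hat x_k)=G_k-\xi_kH_k.
\end{equation}
Together with \eqref{eq:step} and $g(x_0;\hat x_0)=f(x_0)$, this gives \eqref{eq:descent}. By \eqref{eq:step} we have $-\nabla h(x_k;\hat x_{k-1})\in\partial f(x_k)$, so \eqref{eq:slope} follows from Lemma \ref{lm:grad} and the concavity of $t\mapsto t^\gamma$. At least $\tau$ anchors in $\hat x_{k-1}$ equal $x_{k-1}$, which gives \eqref{eq:length}.

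The averages of the $\xi_i$ converge by the strong law for bounded martingale differences. By \eqref{eq:descent}, $G_k$ converges and $\sum_k\xi_kH_k<\infty$. Lemma \ref{lm:transfer}(i) then gives $\sum_kH_k<\infty$ almost surely.
\end{proof}

The limit $f_*$ is random in general. We put $\Delta_k=G_k-f_*$, which is nonnegative and nonincreasing. Since $f(x_k)$ may fall below $f_*$, the error $H_k$ can exceed $\Delta_k$. Nevertheless, it decays at the same rate.

\begin{lemma}\label{lm:H}
Let $(w_k)$ be a deterministic positive sequence. Almost surely, $\Delta_k=\cO(w_k)$ implies $H_k=\cO(w_k)$.
\end{lemma}

\begin{proof}
Given $\cF_k$, at least one of the $\binom N\tau$ equally likely minibatches yields $\xi_k\ge\rho$. We can therefore apply Lemma \ref{lm:transfer}(i) to $\zeta_k=\mathbf 1_{\{\xi_k\ge\rho\}}$ and $a_k=\mathbf 1_{\{H_k\ge Aw_k\}}$, simultaneously for all positive integers $A$. If $\Delta_k=\cO(w_k)$, choose $A$ such that $\Delta_k<\rho Aw_k$ for all $k$. By \eqref{eq:descent} we have $\xi_kH_k\le\Delta_k$, so $a_k\zeta_k=0$ for all $k$. Hence $a_k=0$ for all large $k$.
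\end{proof}

\subsection{Convergence rates under the Kurdyka-Lojasiewicz property}
We say that a bounded trajectory satisfies the \emph{KL condition with parameter} $q>1$ if there are $\sigma,\varepsilon>0$ and a neighborhood $\mathcal U$ of its set of limit points such that
\begin{equation}\label{eq:kl}
f(x)-f_*\le\sigma S_f(x)^q\qquad\text{for all }x\in\mathcal U\text{ with }f_*<f(x)<f_*+\varepsilon.
\end{equation}
This is the condition used in \cite{LN}, except that $f_*$, $\sigma$, $\varepsilon$ and $\mathcal U$ may now depend on the outcome. If $f$ is continuous on its domain, Lemma \ref{lm:descent} shows that, almost surely, the limit points of a bounded trajectory are stationary and have value $f_*$. In that case \eqref{eq:kl} follows from the corresponding inequality at each limit point \cite[Lemma 6]{BST}, and it holds for some $q$ whenever $f$ is semialgebraic \cite{BDL}.

\begin{theorem}\label{th:main}
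Fix $q>1$. Let $(\gamma,\kappa)$ be as in Lemma \ref{lm:grad}, and put $\theta=\gamma q$ and $K=\sigma\kappa^q$. For almost every outcome for which the SHOM trajectory is bounded and satisfies \eqref{eq:kl}, the following statements hold.
\begin{enumerate}
\item If $\theta<1$ and $\beta=\theta/(1-\theta)$, then $|f(x_k)-f_*|=\cO(k^{-\beta})$ and
\[
\limsup_{k\to\infty}\,(\rho k)^\beta\big(f(x_k)-f_*\big)\le\beta^\beta K^{1/(1-\theta)}.
\]
\item If $\theta\ge1$, put $\lambda=1-\rho/(1+K)$ for $\theta=1$ and $\lambda=1-\rho$ for $\theta>1$. Then
\[
\cR\big(f(x_k)-f_*\big)\le\lambda,\qquad\cR\big((f(x_k)-f_*)_+\big)\le\lambda^\theta,\qquad\cR\big(S_f(x_k)\big)\le\lambda^\gamma.
\]
\item In the strict case the trajectory has finite length, and its limit $x_*$ satisfies
\[
\|x_k-x_*\|=\cO\Big(k^{-\frac{p(q-1)}{p+1-pq}}\Big)\ \text{ if }\theta<1,\qquad\cR\big(\|x_k-x_*\|\big)\le\lambda^{\frac1{p+1}}\ \text{ if }\theta\ge1.
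\]
\end{enumerate}
\end{theorem}

\begin{proof}
We discard the null set of Lemma \ref{lm:descent}, and those of Lemma \ref{lm:H} for $w_k=t^k$ with rational $t>0$. If $\theta<1$, we also discard the null set of Lemma \ref{lm:H} for $w_k=k^{-\beta}$, and that of Lemma \ref{lm:transfer} for
\[
\zeta_k=\xi_k,\qquad a_k=(k^\beta H_k)^{1/(p+1)}.
\]
The rest of the argument concerns one fixed outcome.

For large $k$ we have $x_k\in\mathcal U$ and $f(x_k)<f_*+\varepsilon$. The inequality in \eqref{eq:kl} is trivial when $f(x_k)\le f_*$. Hence \eqref{eq:slope} gives, for all large $k$,
\begin{equation}\label{eq:key}
(f(x_k)-f_*)_+\le KH_k^\theta,\qquad\Delta_k\le H_k+KH_k^\theta.
\end{equation}
Recall also that $f(x_k)-f_*=\Delta_k-H_k$ and $H_k\to0$.

\medskip
\noindent 1. Let $A>K$. Since $\theta<1$, \eqref{eq:key} yields $\Delta_k\le AH_k^\theta$ for all $k$ beyond some $k_0$. By \eqref{eq:descent},
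\[
\Delta_{k+1}\le\Delta_k-\xi_k(\Delta_k/A)^{1/\theta}\qquad\forall k\ge k_0.
\]
Apply \eqref{eq:rec}, use $\sum_{i=k_0}^k\xi_i\sim\rho k$, and let $A\downarrow K$. We obtain $\limsup_k(\rho k)^\beta\Delta_k\le\beta^\beta K^{1/(1-\theta)}$. Lemma \ref{lm:H} gives $H_k=\cO(k^{-\beta})$, and the first statement follows.

\medskip
\noindent 2. Let $c_*=1/(1+K)$ if $\theta=1$ and $c_*=1$ if $\theta>1$, and take $0<c<c_*$. By \eqref{eq:key}, $H_k\ge c\Delta_k$ for all $k$ beyond some $k_0$. By \eqref{eq:descent} and the inequality between the geometric and arithmetic means,
\[
\Delta_k\le\Delta_{k_0}\prod_{i=k_0}^{k-1}(1-c\xi_i)\le\Delta_{k_0}\Big(1-\frac c{k-k_0}\sum_{i=k_0}^{k-1}\xi_i\Big)^{k-k_0}.
\]
Thus $\cR(\Delta_k)\le1-c\rho$, and letting $c\uparrow c_*$ gives $\cR(\Delta_k)\le\lambda$. Lemma \ref{lm:H}, applied for every rational $t>\lambda$, gives $\cR(H_k)\le\lambda$. The three bounds now follow from $|f(x_k)-f_*|\le\max(\Delta_k,H_k)$, from \eqref{eq:key} and from \eqref{eq:slope}.

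\medskip
\noindent 3. By \eqref{eq:length}, it suffices to bound the tails of the series $\sum_iH_i^{1/(p+1)}$. For $\theta\ge1$ the required bound follows from $\cR(H_k)\le\lambda<1$.

Let $\theta<1$. Summing the termwise estimate $H_i=\cO(i^{-\beta})$ would lose a power of $k$, so we sum over the blocks $I_m=\{i:2^m\le i<2^{m+1}\}$. By \eqref{eq:descent}, $\sum_{i\in I_m}\xi_iH_i\le\Delta_{2^m}=\cO(2^{-m\beta})$. H\"older's inequality then gives
\[
\sum_{i\in I_m}\xi_ia_i\le\Big(2^{(m+1)\beta}\sum_{i\in I_m}\xi_iH_i\Big)^{\frac1{p+1}}\Big(\sum_{i\in I_m}\xi_i\Big)^{\frac p{p+1}}=\cO\big(2^{\frac{mp}{p+1}}\big).
\]
Summing over the blocks up to $I_m$ preserves this order. The sequence $(a_i)$ is bounded by the first part of the proof, so Lemma \ref{lm:transfer}(ii) yields $\sum_{i<2^{m+1}}a_i=\cO(2^{mp/(p+1)})$. Consequently,
\[
\sum_{i\in I_m}H_i^{\frac1{p+1}}\le2^{-\frac{m\beta}{p+1}}\sum_{i\in I_m}a_i=\cO\big(2^{-m\frac{\beta-p}{p+1}}\big).
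\]
Here $\beta=pq/(p+1-pq)$, so $\frac{\beta-p}{p+1}=\frac{p(q-1)}{p+1-pq}>0$. Summing over $m\ge\lfloor\log_2k\rfloor$ completes the proof.
\end{proof}

\begin{remark}
Almost sure rates imply bounds of the type given in \cite{LN}. Suppose that $0\le f(x_k)-f_*\le\Delta$, and that $f(x_k)-f_*=\cO(w_k)$ almost surely for a deterministic positive sequence $w_k$. For each $\delta>0$ there is then a constant $C_\delta$ such that $\sup_k(f(x_k)-f_*)/w_k\le C_\delta$ with probability at least $1-\delta$. Hence $\E[f(x_k)-f_*]\le C_\delta w_k+\Delta\delta$ for all $k$. \qed
\end{remark}

\subsection{Superlinear convergence at strict local minimizers}
If $\tau=N$, then $\xi_k=1$, and \eqref{eq:descent} and \eqref{eq:key} give $\Delta_{k+1}\le f(x_k)-f_*\le K\Delta_k^\theta$. This is superlinear for $\theta>1$. For $\tau<N$, the anchors can be spread along a set of minimizers, and they may approach each other only linearly, see Section \ref{sec:nosuper}. We now show that this obstruction disappears at a strict local minimizer.

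We need the known fact that the KL inequality implies an error bound, see e.g.\ \cite{BDLM}. We include a proof for our setting.

\begin{lemma}\label{lm:eb}
Let $x_*$ be a strict local minimizer of $f$, and let \eqref{eq:kl} hold on a neighborhood of $x_*$ with $f_*=f(x_*)$. Put $\nu=q/(q-1)$. Then, for all $x$ near $x_*$ with $f(x)<f_*+\varepsilon$,
\begin{equation}\label{eq:eb}
\|x-x_*\|\le2\nu\sigma\,S_f(x)^{q-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B\subseteq\mathcal U$ be a closed ball of radius $2\delta$ around $x_*$ on which $x_*$ is the only minimizer, and let $F=(f-f_*)^{1/\nu}$ on $\mathcal B$. Take $x$ with $f(x)<f_*+\varepsilon$ and $0<d:=\|x-x_*\|\le\delta$. Ekeland's principle \cite[1.43]{RW} provides a point $z$ with $\|z-x\|\le d/2$, $F(z)\le F(x)$ and
\[
F(y)\ge F(z)-\frac{2F(x)}d\|y-z\|\qquad\forall y\in\mathcal B.
\]
This point is interior to $\mathcal B$ and differs from $x_*$, so $F(z)>0$. By convexity of $t\mapsto t^\nu$, it is a local minimizer of $f+c\|\cdot-z\|$, where $c=2\nu F(z)^{\nu-1}F(x)/d$. Hence $S_f(z)\le c$. At $z$, inequality \eqref{eq:kl} reads $F(z)^{\nu-1}\le\sigma^{1/q}S_f(z)$, and so $d\le2\nu\sigma^{1/q}F(x)$. At $x$, it reads $F(x)\le\sigma^{1/\nu}S_f(x)^{q-1}$. Combining the last two inequalities gives \eqref{eq:eb}.
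\end{proof}

As is customary for asynchronous iterations \cite{BT}, we divide time into periods during which every index is drawn. Let $T_0=0$ and
\begin{equation}\label{eq:cover}
T_{m+1}=\min\big\{k>T_m:\ S_{T_m+1}\cup\dots\cup S_k=\{1,\dots,N\}\big\}.
\end{equation}
The increments $T_{m+1}-T_m$ are independent coupon collector times, and
\begin{equation}\label{eq:tail}
\Prob(T_{m+1}-T_m>k)\le N(1-\rho)^k.
\end{equation}
Their common mean $\bar T$ is therefore at most $1+(1+\ln N)/\rho$. For $\tau=1$ it equals $N\sum_{i=1}^N1/i$.

\begin{theorem}\label{th:super}
Let $x_*$ be as in Lemma \ref{lm:eb}, with $r:=p(q-1)>1$. Let the surrogates and the batch size be arbitrary. Then, for almost every outcome for which $x_k\to x_*$ and $f(x_k)\to f(x_*)$,
\begin{equation}\label{eq:order}
\liminf_{k\to\infty}\frac1k\ln\ln\frac1{\|x_k-x_*\|}\ge\frac{\ln r}{\bar T}.
\end{equation}
In other words, the iterates converge with R-order at least $r^{1/\bar T}$.
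\end{theorem}

\begin{proof}
Let $e_m=\sup_{i>T_m}\|x_i-x_*\|$, which tends to zero. If $k\ge T_{m+1}$, every anchor in $\hat x_k$ is an iterate $x_i$ with $i>T_m$. Hence $\|x_{k+1}-x_k^j\|\le2e_m$ for all $j$. By \eqref{eq:taylor} and the first inequality in \eqref{eq:slope}, $S_f(x_{k+1})\le\frac L{p!}(2e_m)^p$. Applying \eqref{eq:eb} and taking the supremum over $k\ge T_{m+1}$, we find a constant $C$ such that
\begin{equation}\label{eq:period}
e_{m+1}\le Ce_m^r
\end{equation}
for all large $m$. The numbers $\tilde e_m=C^{1/(r-1)}e_m$ thus satisfy $\tilde e_{m+1}\le\tilde e_m^{\,r}$. So $\tilde e_m\le2^{-r^{m-m_0}}$ for some $m_0$ and all $m\ge m_0$. For $T_m<k\le T_{m+1}$ this gives $\ln\ln(1/\|x_k-x_*\|)\ge m\ln r-\cO(1)$. Finally, $T_m/m\to\bar T$ almost surely by the strong law of large numbers.
\end{proof}

\section{Convex convergence analysis}
In this section $f$ is convex, although the $f_j$ need not be, and the level set $\{f\le f(x_0)\}$ has diameter at most $R$. By \eqref{eq:descent} this set contains all the iterates, so $\kappa$ is deterministic. Convexity gives $f(x_k)-f^*\le RS_f(x_k)$, and \eqref{eq:descent} gives $H_k\le f(x_0)-f^*$. Using \eqref{eq:slope}, we obtain on every sample path
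\begin{equation}\label{eq:cvx}
G_k-f^*\le AH_k^\gamma\quad\forall k\ge1,\qquad A:=\kappa R+(f(x_0)-f^*)^{1-\gamma}.
\end{equation}

\begin{theorem}\label{th:cvx}
Let $s=1$ in the general case and $s=p$ in the strict case. Then
\[
\E[f(x_{k+1})]-f^*\le A^{s+1}\Big(\frac{sN}{\tau k}\Big)^s\qquad\forall k\ge1.
\]
\end{theorem}

\begin{proof}
Let $d_k=\E[G_k]-f^*$. By \eqref{eq:cvx} and Jensen's inequality, $d_k\le A(\E[H_k])^\gamma$. Hence \eqref{eq:descent} gives $d_{k+1}\le d_k-\rho\,\E[H_k]\le d_k-\rho(d_k/A)^{1/\gamma}$. Now apply \eqref{eq:rec} with $\theta=\gamma$, $\beta=s$ and $k_0=1$.
\end{proof}

\begin{remark}\label{rem:N}
A bound of order $k^{-p}$ that does not depend on $N$ is stated in \cite[Theorem 5.1]{LN}. Such a bound cannot hold, see Remark \ref{rem:counter}. The proofs of that theorem and of \cite[Lemma 4.2]{LN} treat all anchors as equal to $x_k$ when taking expectations, whereas \eqref{eq:refresh} gives $\E_k[g(x_k;\hat x_k)]=f(x_k)+(1-\rho)H_k$. For this reason we have not relied on any estimate from \cite{LN}. \qed
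\end{remark}

Under uniform convexity, Theorem \ref{th:super} becomes global, and it also yields the best possible linear factor in expectation.

\begin{theorem}\label{th:uc}
Let $f$ be uniformly convex of degree $\nu<p+1$, with minimizer $x_*$. For arbitrary surrogates of order $p$, any $\tau$ and any $x_0\in\dom f$, the iterates converge to $x_*$ almost surely and satisfy \eqref{eq:order} with $r=p/(\nu-1)$. Moreover,
\[
\cR\big(\E\|x_k-x_*\|\big)\le1-\rho,\qquad\cR\big(\E[f(x_k)]-f^*\big)\le1-\rho.
\]
\end{theorem}

\begin{proof}
The level sets of $f$ are bounded by \eqref{eq:uc}. Adding the inequalities \eqref{eq:uc} for the pairs $(x,x_*)$ and $(x_*,x)$ gives $\|x-x_*\|^{\nu-1}\le\frac\nu{2\sigma_\nu}S_f(x)$ for all $x$. Using this in place of \eqref{eq:eb}, we obtain \eqref{eq:period} for all $m\ge0$, with a deterministic $C$. This remains true if the periods \eqref{eq:cover} start from any time $T_0$.

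Next, \eqref{eq:descent}, \eqref{eq:cvx} with $\gamma=1/2$, and \eqref{eq:rec} give
\[
\frac{\sigma_\nu}\nu\|x_l-x_*\|^\nu\le G_{k+1}-f^*\le\frac{A^2}{\xi_1+\dots+\xi_k}\qquad\forall l>k.
\]
Hence there is a deterministic $A'>0$ such that the choice $T_0=\min\{k:\xi_1+\dots+\xi_k\ge A'\}$ ensures $\tilde e_0\le1/2$. Then $\tilde e_m\le2^{-r^m}$ for all $m\ge0$. The time $T_0$ is an almost surely finite stopping time for the sequence $(S_k)$. So the increments $T_{m+1}-T_m$ are still independent coupon collector times, and they are independent of $T_0$. Now \eqref{eq:order} follows as before.

For $t>0$, convexity of the exponential gives $\E_k[e^{-t\xi_k}]\le1-\rho+\rho e^{-t}$. Therefore
\[
\Prob(T_0>k)\le e^{tA'}(1-\rho+\rho e^{-t})^k.
\]
Fix $\lambda\in(1-\rho,1)$. This bound with large $t$, and \eqref{eq:tail}, show that $B_0=\E[\lambda^{-T_0}]$ and $B=\E[\lambda^{-(T_1-T_0)}]$ are finite. By Markov's inequality, $\Prob(T_m\ge k)\le B_0B^m\lambda^k$. Thus
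\[
\E\|x_k-x_*\|\le RB_0B^m\lambda^k+C^{-1/(r-1)}2^{-r^m}.
\]
For $m=\lceil2\ln k/\ln r\rceil$, the factor $B^m$ is polynomial in $k$ and $2^{-r^m}\le2^{-k^2}$. Hence $\cR(\E\|x_k-x_*\|)\le\lambda$, and we let $\lambda\downarrow1-\rho$. The last claim follows from $f(x_k)-f^*\le S_f(x_k)\|x_k-x_*\|\le\frac{LR^p}{p!}\|x_k-x_*\|$.
\end{proof}

\section{Worst-case examples}\label{sec:lower}
We now show that the preceding rates are sharp. Throughout, $q>1$ and $\nu=q/(q-1)$. The function $|u|^\nu/\nu$ satisfies \eqref{eq:kl} everywhere, with $f_*=0$ and $\sigma=1/\nu$.

\subsection{Sublinear rates and the superlinear order}
On $E=\R$, take $M>0$ and
\begin{equation}\label{eq:exA}
f_j(x)=\frac{|x|^\nu}\nu,\qquad h_j(y;x)=\frac M{p+1}|y-x|^{p+1},\qquad x_0=1.
\end{equation}
These surrogates are strict, with $L=\mu=p!\,M$. Hence $K$ equals $M^{q/(p+1)}$ times a constant depending only on $p$ and $q$. The subproblems are strictly convex. With $r=p(q-1)$, the numbers $r-1$ and $\theta-1$ have the same sign.

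\begin{proposition}\label{pr:A}
For the instance \eqref{eq:exA} and any $\tau\le N$, the following hold with constants $c,C>0$ depending only on $p$ and $q$.
\begin{enumerate}
\item If $\theta<1$, then $\liminf_k(\rho k)^\beta f(x_k)\ge cK^{1/(1-\theta)}$ on every sample path.
\item If $\theta=1$, then $\liminf_kf(x_k)^{1/k}\ge1-C\rho/K$ on every sample path.
\item If $\theta>1$, then $\frac1k\ln\ln(1/x_k)\to(\ln r)/\bar T$ almost surely. Moreover, $\E[x_{k+1}]$ and $\E[f(x_{k+1})]$ are bounded below by positive multiples of $(1-\rho)^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show by induction that $0<x_{k+1}\le x_k$. The derivative $\Phi_k$ of $g(\cdot;\hat x_k)$ is strictly increasing, and $\Phi_k(0)<0$ because the anchors are positive. We have $\Phi_0(x_0)>0$. For $k\ge1$, the renewed anchors move to the left, so $\Phi_k(x_k)\ge\Phi_{k-1}(x_k)=0$. This proves the claim. The equation $\Phi_k(x_{k+1})=0$ now reads
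\begin{equation}\label{eq:opt}
x_{k+1}^{p/r}=\frac MN\sum_{j=1}^N(x_k^j-x_{k+1})^p,
\end{equation}
and all its terms are nonnegative.

Let $m=\lfloor1/(2\rho)\rfloor+1$ and $y_l=x_{lm}$. Any $m-1$ minibatches miss at least $N/2$ indices. So, for $k=(l+1)m-1$, at least half of the anchors in $\hat x_k$ are greater than or equal to $y_l$. By \eqref{eq:opt},
\begin{equation}\label{eq:low}
y_l-y_{l+1}\le b\,y_{l+1}^{1/r},\qquad b=(2/M)^{1/p}.
\end{equation}
Also $x_k\ge y_l$ for $l=\lceil k/m\rceil\le2\rho k+1$.

If $r<1$, put $a=1/r-1$. Then $y_{l+1}^{-a}-y_l^{-a}\le ay_{l+1}^{-a-1}(y_l-y_{l+1})\le ab$, so $y_l\ge(1+abl)^{-1/a}$. Since $\nu/a=\beta$, we obtain $\liminf_k(\rho k)^\beta f(x_k)\ge\nu^{-1}(2ab)^{-\beta}$. Both $b^{-\beta}$ and $K^{1/(1-\theta)}$ are proportional to $M^{\beta/p}$, which proves the first statement.

If $r=1$, then $y_l\ge(1+b)^{-l}$. So $\liminf_kf(x_k)^{1/k}\ge(1+b)^{-2\nu\rho}\ge1-2\nu b\rho$. Here $b$ is proportional to $1/K$, which proves the second statement.

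If $r>1$, keep only the largest anchor $\bar x_k$ in \eqref{eq:opt}. Since $x_{k+1}\le1$, this gives $\bar x_k\le(1+(N/M)^{1/p})x_{k+1}^{1/r}$. That is, $x_{k+1}\ge c_1\bar x_k^{\,r}$ for some $c_1>0$. Consider the periods \eqref{eq:cover} with $T_0=0$. At time $k=T_{l+1}-1$, some index has not been drawn after $T_l$, so $\bar x_k\ge x_{T_l}$. Thus $x_{T_{l+1}}\ge c_1x_{T_l}^r$ and $\ln(1/x_{T_l})=\cO(r^l)$. By monotonicity and $T_l/l\to\bar T$, the upper limit of $\frac1k\ln\ln(1/x_k)$ is at most $(\ln r)/\bar T$. Since $x_k\to0$ almost surely by Lemma \ref{lm:descent}, Theorem \ref{th:super} gives the lower limit. Finally, the first index is missing from $S_1,\dots,S_k$ with probability $(1-\rho)^k$, and in that event $x_{k+1}\ge c_1$.
\end{proof}

Thus, in the strict case, the constant in Theorem \ref{th:main}(1) is optimal up to a factor depending only on $p$ and $q$. The sublinear exponent in Theorem \ref{th:main}(3) equals $\beta/\nu$, so it is optimal too. The third statement shows that Theorems \ref{th:super} and \ref{th:uc} are sharp.

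\begin{remark}\label{rem:counter}
For $\tau=1$ and $l=0$, inequality \eqref{eq:low} bounds $x_{\lfloor N/2\rfloor+1}$ from below by a positive number that does not depend on $N$. Hence no bound on $\E[f(x_k)]-f^*$ can tend to zero uniformly in $N$, as claimed in Remark \ref{rem:N}. \qed
\end{remark}

Without strictness, a method of any order $p$ can behave exactly like a first-order method.

\begin{proposition}\label{pr:B}
Let $(u_k)$ be the sequence generated by \eqref{eq:exA} with $p=1$. For every $p\ge1$, the functions $f_j(u,v)=|u|^\nu/\nu$ on $\R^2$ admit surrogates of order $p$ and a bounded SHOM trajectory $x_k=(u_k,v_k)$ with $|v_{k+1}-v_k|\ge1$ for all $k$.
\end{proposition}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, equal to zero near $0$ and equal to one for $|t|\ge1/2$. Let $\omega\ge0$ be smooth, compactly supported and equal to $Mt^2/2$ for $|t|\le2$. The errors
\[
h_j\big((u',v');(u,v)\big)=\chi(v'-v)\,\omega(u'-u)
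\]
vanish near the anchor and have bounded derivatives of every order. So they satisfy Definition \ref{def} for every $p$.

Put $v_0=0$. Let $v_{k+1}$ be the least element of $\{0,\dots,N\}$ that is not the second coordinate of an anchor in $\hat x_k$. Near $x_{k+1}$ all the factors $\chi$ equal one, so $g(\cdot;\hat x_k)$ coincides there with the one-dimensional model of \eqref{eq:exA}. Hence $x_{k+1}$ is a local minimizer. The two models also agree at $x_k$, because each anchor either equals $x_k$ or has a second coordinate different from $v_k$. Thus \eqref{eq:step} holds.
\end{proof}

By Proposition \ref{pr:A}, the exponent $q/(2-q)$ and the threshold $q=2$ are therefore optimal in the general case. Also, strictness cannot be omitted from Theorem \ref{th:main}(3).

\subsection{Loss of superlinear convergence}\label{sec:nosuper}
It remains to consider $\theta>1$ when the minimizers are not isolated.

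\begin{theorem}\label{th:C}
Let $\tau<N$ and $\theta>1$, in either the general or the strict case. Let $f_j(u,v)=|u|^\nu/\nu$ on $\R^2$. There are surrogates of the corresponding type, and SHOM trajectories, such that on every sample path
\[
S_f(x_k)=\zeta^k,\qquad f(x_k)=\zeta^{qk}/\nu,\qquad x_k\to0,\qquad\|x_k\|\ge\eta^k\qquad(k\ge1),
\]
where $\zeta$ is arbitrarily close to $(1-\rho)^\gamma$ and, in the strict case, $\eta$ is arbitrarily close to $(1-\rho)^{1/(p+1)}$. Hence none of the factors $\lambda^\gamma$, $\lambda^\theta$ and $\lambda^{1/(p+1)}$ in Theorem \ref{th:main} can be decreased when $\theta>1$.
\end{theorem}

\begin{proof}
We prescribe a sequence $(z_k)$ and construct errors for which $z_{k+1}$ is a local minimizer of the model, whichever earlier points serve as anchors.

\smallskip
\noindent\emph{Parameters.} Choose $\alpha,\eta,\zeta>0$ such that
\begin{equation}\label{eq:par}
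\alpha<1-\rho,\qquad\alpha\le\eta^{p+1}<1,\qquad\zeta^2=\alpha\eta^{p-1},\qquad\zeta^{q-1}\le\eta.
\end{equation}
In the strict case take $\eta=\alpha^{1/(p+1)}$. Then $\zeta=\eta^p$, and the last condition holds because $p(q-1)>1$. In the general case take $\eta$ close to one. Letting $\alpha\uparrow1-\rho$, and $\eta\uparrow1$ in the general case, gives the limits in the statement.

Put $z_k=(\zeta^{(q-1)k},\eta^k)$ for $k\ge1$, and $z_0=(U,1)$ with $U\ge1$ so large that $f(z_0)\ge2$. For $k\ge1$ we have $\nabla f(z_k)=(\zeta^k,0)$ and $f(z_k)=\zeta^{qk}/\nu$. Moreover,
\begin{equation}\label{eq:sep}
1-\eta\le\eta^{-i}\|z_k-z_i\|\le U+1\qquad\forall k>i\ge0.
\end{equation}

\smallskip
\noindent\emph{Surrogates.} The closed balls with centers $z_k$ and radii $\delta_k=(1-\eta)\eta^k/3$, $k\ge0$, are pairwise disjoint. Let $\chi:\R^2\to[0,1]$ be smooth, supported in the unit ball and equal to one near $0$. For $k\ge1$ define
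\[
b_k(y)=\alpha^k\chi(w)(1-t_kw_1)^2,\qquad w=\frac{y-z_k}{\delta_k},\qquad t_k=\frac{\zeta^k\delta_k}{2\alpha^k}.
\]
The function $b_k$ is nonnegative, it is convex near $z_k$, and
\begin{equation}\label{eq:bump}
b_k(z_k)=\alpha^k,\qquad\nabla b_k(z_k)=-\nabla f(z_k).
\end{equation}
By \eqref{eq:par}, $\alpha^k(1+t_k^2)\le2\eta^{(p+1)k}$. Hence $\|D^lb_k\|\le C\eta^{(p+1-l)k}$ on $\R^2$ for $0\le l\le p+1$, with $C$ independent of $k$. So each series $\sum_{k>i}b_k$ converges uniformly together with its first $p$ derivatives. Since the supports are disjoint, its partial sums have $C$-Lipschitz $p$th derivatives, and so does its sum. This sum vanishes near $z_i$.

Let $\Theta:[0,\infty)\to[0,\infty)$ be smooth, positive on $(0,\infty)$, equal to $t^{p+1}$ for small and for large $t$, and equal to one on $[(1-\eta)/2,U+2]$. Then $\Theta(\|\cdot\|)$ differs from $\|\cdot\|^{p+1}$ by a smooth compactly supported function, and $\Theta(t)\ge ct^{p+1}$ for some $c>0$. With $\epsilon=1-\rho-\alpha$, set
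\[
h_j(y;z_i)=\epsilon\alpha^i\,\Theta\big(\eta^{-i}\|y-z_i\|\big)+\sum_{k>i}b_k(y)\qquad(i\ge0).
\]
For all other anchors $x$, set $h_j(y;x)=\|y-x\|^{p+1}$. Since $\alpha^i\eta^{-(p+1)i}\le1$, Definition \ref{def} holds with $L$ independent of $i$. If $\alpha=\eta^{p+1}$, then $h_j(y;z_i)\ge\epsilon c\|y-z_i\|^{p+1}$, so the surrogates are strict.

\smallskip
\noindent\emph{Trajectory.} Suppose that $x_i=z_i$ for all $i\le k$. By \eqref{eq:sep}, for $l>i$ we have $h_j(y;z_i)=\epsilon\alpha^i+b_l(y)$ near $z_l$. So $g(\cdot;\hat x_k)$ equals $f+b_{k+1}$ plus a constant near $z_{k+1}$. By \eqref{eq:bump} and convexity, $z_{k+1}$ is a local minimizer of the model.

It remains to check the descent condition. For $k=0$ we have $g(z_1;\hat x_0)=f(z_1)+\epsilon+\alpha\le2\le g(z_0;\hat x_0)$. For $k\ge1$, exactly $\tau$ anchors equal $z_k$ and the others are earlier points. Therefore
\[
g(z_{k+1};\hat x_k)-g(z_k;\hat x_k)=f(z_{k+1})-f(z_k)+\alpha^k\big(\alpha+\rho\epsilon-(1-\rho)\big)\le0.
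\]
Thus $x_{k+1}=z_{k+1}$ satisfies \eqref{eq:step} for every choice of minibatches.
\end{proof}

This construction uses specially designed surrogates and local minimizers of the subproblems, both of which SHOM permits. Superlinear convergence also fails for standard surrogates minimized globally. In the next example $q=2$, and the initial anchors are distinct, as allowed in \cite{KMR}. For $p=3$ its surrogate is the regularized Taylor model $T_3^f(y;x)+\frac12\|y-x\|^4$.

\begin{proposition}\label{pr:D}
Let $p\ge2$, $N=2$ and $\tau=1$. On $\R^2$, let $f_j(x)=\frac14(\|x\|^2-1)^2$ and $h_j(y;x)=\frac1{p+1}\|y-x\|^{p+1}$, and let each $x_{k+1}$ be a global minimizer of the model. Fix $\delta>0$. If the two initial anchors are distinct and sufficiently close points of the unit circle, then, with probability at least $1-\delta$,
\[
f(x_k)\to0\qquad\text{and}\qquad\liminf_{k\to\infty}f(x_k)^{1/k}\ge9^{-(p+1)}.
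\]
\end{proposition}

\begin{proof}
Write $e(x)=\|x\|^2-1$. Consider anchors $w_1,w_2$ at distance $D>0$ with $|e(w_j)|\le D^2/18$. Let $y$ be a global minimizer of the model and put $d_j=\|y-w_j\|$. We claim that, for all small $D$ and some constants $c,C>0$,
\begin{equation}\label{eq:circle}
D/3\le d_j\le2D/3,\qquad cD^{p+1}\le|e(y)|\le CD^{p+1}.
\end{equation}
The midpoint of $w_1$ and $w_2$ is within $\cO(D^2)$ of the circle. Comparing $y$ with the projection of this midpoint onto the circle gives $d_1^{p+1}+d_2^{p+1}\le2(D/2)^{p+1}(1+\cO(D))$. Since $d_1+d_2\ge D$, strict convexity of $t^{p+1}$ forces $d_j/D\to1/2$ as $D\to0$. Next, take the inner product of the optimality condition with $y$, and use $2\langle y-w_j,y\rangle=d_j^2+e(y)-e(w_j)$. This gives
\[
-e(y)\Big(4\|y\|^2+\sum_{j=1}^2d_j^{p-1}\Big)=\sum_{j=1}^2d_j^{p-1}\big(d_j^2-e(w_j)\big).
\]
The bracket on the left tends to $4$ as $D\to0$, and $d_j^2-e(w_j)\in[D^2/18,D^2/2]$. This proves \eqref{eq:circle}.

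The anchor stored at iteration $i\ge1$ is still present at iteration $k\ge i$ with probability $2^{-(k-i)}$. Choose $J$ such that $\sum_{i\ge1}2^{-i/6-J}\le\delta$. With probability at least $1-\delta$, each such anchor is present only while $k-i\le i/6+J$. We work on this event.

Let $D_k=\|x_k^1-x_k^2\|$. We show by induction that $|e(x_k^j)|\le D_k^2/18$ for all $k$ and $j$. This is clear for the initial anchors, where $e=0$. Suppose that it holds before time $k$. Then \eqref{eq:circle} gives $D_l/3\le D_{l+1}\le2D_l/3$ for $l<k$. Hence an anchor $x_i$ of $\hat x_k$ with $i\ge1$ satisfies
\[
|e(x_i)|\le CD_{i-1}^3\le C\,9^{k-i+1}(2/3)^{i-1}D_0D_k^2\le C\,9^{J+2}D_0D_k^2,
\]
where we used $9^{1/6}<3/2$. For small $D_0$ this is at most $D_k^2/18$, which completes the induction. So \eqref{eq:circle} holds at every step, and $3^{-k}D_0\le D_k\le(2/3)^kD_0$. Both assertions follow from $f=e^2/4$.
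\end{proof}

\section{Conclusions}
We have obtained sharp almost sure rates for SHOM under the KL property. Linear convergence begins at $q=2$ for general surrogates and at $q=(p+1)/p$ for strict ones. Above these thresholds, the worst-case linear factor depends only on $p$, $q$ and the sampled fraction $\tau/N$. Minibatching preserves superlinear convergence at strict local minimizers, with an order governed by the coupon collector time, but it can destroy it at nonisolated minimizers. We have not determined whether the worst-case linear factor becomes smaller when every subproblem is solved globally.

\begin{thebibliography}{99}
\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Mathematical Programming, 116: 5--16, 2009.

\bibitem{BT} D.P. Bertsekas and J.N. Tsitsiklis, \emph{Parallel and distributed computation: numerical methods}, Prentice Hall, 1989.

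\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, \emph{The Lojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM Journal on Optimization, 17: 1205--1223, 2007.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, \emph{Characterizations of Lojasiewicz inequalities: subgradient flows, talweg, convexity}, Transactions of the AMS, 362: 3319--3363, 2010.

\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Mathematical Programming, 146: 459--494, 2014.

\bibitem{DN} N. Doikov and Yu. Nesterov, \emph{Local convergence of tensor methods}, Mathematical Programming, 193: 315--336, 2022.

\bibitem{FRC} J.-B. Fest, A. Repetti and E. Chouzenoux, \emph{A stochastic use of the Kurdyka-Lojasiewicz property: investigation of optimization algorithms behaviours in a non-convex differentiable framework}, arXiv:2302.06447, 2023.

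\bibitem{Gla} G. Glaeser, \emph{Racine carr\'ee d'une fonction diff\'erentiable}, Annales de l'Institut Fourier, 13(2): 203--210, 1963.

\bibitem{KMR} D. Kovalev, K. Mishchenko and P. Richt\'arik, \emph{Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates}, arXiv:1912.01597, 2019.

\bibitem{LTP} P. Latafat, A. Themelis and P. Patrinos, \emph{Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems}, Mathematical Programming, 193: 195--224, 2022.

\bibitem{LN} D. Lupu and I. Necoara, \emph{Convergence analysis of stochastic higher-order majorization-minimization algorithms}, arXiv:2103.07984, 2021. Our references are to the arXiv text.

\bibitem{Mai} J. Mairal, \emph{Incremental majorization-minimization optimization with application to large-scale machine learning}, SIAM Journal on Optimization, 25: 829--855, 2015.

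\bibitem{NL} I. Necoara and D. Lupu, \emph{General higher-order majorization-minimization algorithms for (non)convex optimization}, arXiv:2010.13893, 2020.

\bibitem{Nes} Yu. Nesterov, \emph{Implementable tensor methods in unconstrained convex optimization}, Mathematical Programming, 186: 157--183, 2021.

\bibitem{QP} Y. Qian and S. Pan, \emph{A superlinear convergence framework for Kurdyka-Lojasiewicz optimization}, arXiv:2210.12449, 2022.

\bibitem{RB} Q. Rebjock and N. Boumal, \emph{Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions}, arXiv:2303.00096, 2023.

\bibitem{RW} R.T. Rockafellar and R.J-B. Wets, \emph{Variational analysis}, Springer, 1998.

\bibitem{RK} A. Rodomanov and D. Kropotov, \emph{A superlinearly-convergent proximal Newton-type method for the optimization of finite sums}, International Conference on Machine Learning, 2016.

\bibitem{RN} A. Rodomanov and Yu. Nesterov, \emph{Smoothness parameter of power of Euclidean norm}, Journal of Optimization Theory and Applications, 185: 303--326, 2020.

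\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, \emph{Matching upper and lower bounds for higher-order nonconvex finite-sum optimization}, arXiv:2609.28202, 2026.

\bibitem{Yang} W. Yang, \emph{Randomized block and parallel proximal linearization without mandatory sweeps}, arXiv:2612.27491, 2026.

\bibitem{YZS} M.-C. Yue, Z. Zhou and A.M.-C. So, \emph{On the quadratic convergence of the cubic regularization method under a local error bound condition}, SIAM Journal on Optimization, 29: 904--932, 2019.

\bibitem{ZWL} Y. Zhou, Z. Wang and Y. Liang, \emph{Convergence of cubic regularization for nonconvex optimization under KL property}, Advances in Neural Information Processing Systems, 2018.
\end{thebibliography}

\end{document}
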